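Claude

*Autonomous unpublished manuscript*

*Research Note*

# On Jaeger's conditional lower bound for probabilistic relational models: A proof without grids

**Abstract**

Jaeger showed that, if NETIME ≠ ETIME, then every representation system that allows first-order conditioning contains a fixed model and a fixed ground query for which positivity of the probability cannot be decided in time polynomial in the domain size. His proof rests on the Jones–Selman characterization of first-order spectra, which is usually obtained by axiomatizing the space-time grid of a Turing machine. We give a short, self-contained proof of the same theorem that needs neither a grid nor a representation of time. A run of polynomial length contains only polynomially many half-tapes, and these can be stored as the nodes of a labelled graph. Three axiom schemes then express acceptance.

*Keywords:* Probabilistic relational models; Lifted inference; First-order spectra

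## 1. Introduction

A probabilistic relational model is a finite description that yields a probability distribution over the relational structures on each finite domain. It may, for example, declare all atoms $\mathsf{e}(v,w)$ to be independent fair coin flips, and then define further relations by rules such as

$$\mathsf{s}(v) := \exists w\, \mathsf{e}(v,w), \qquad \mathsf{r}(v) := \neg\mathsf{s}(v). \tag{1}$$

A query can be answered by building a Bayesian network over the ground atoms, at a cost that may be exponential in the domain size $n$. For (1) this is unnecessary, since $\mathsf{r}(0)$ evidently has probability $2^{-n}$. Jaeger [8] proved that such shortcuts cannot always exist. If NETIME ≠ ETIME, then coin flips, together with definitions by equality, conjunction, negation and existential quantification, produce a query for which even positivity cannot be decided in time polynomial in $n$.

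That proof has two parts. The first turns a first-order sentence into a query, and is routine. The second supplies a sentence whose *spectrum*, the set of sizes of its finite models, is hard to recognize. This is where the difficulty lies, and it is delegated to the theorem of Jones and Selman [11], found independently by Fagin [7]. The later lower bounds of Jaeger [9] depend on the same theorem. Beame et al. [1], Cozman and Mauá [5] and Kuželka [14] obtain completeness results for related counting and threshold problems.

The standard proof of the Jones–Selman theorem describes the content of every tape cell at every time. Kopczyński and Tan [13] give a concise version, and the recent formalization by Senellart and Gnatenko [15] also records the tape at each step. Börger [3] derives the theorem from a general technique for describing machine programs in logic, and Ježil [10] derives it from Cobham's characterization of polynomial time. The closest construction to ours that we know is that of Dawar and Kopczyński [6], who compress the grid to linear size and observe that the result can be read as a simulation of two stacks.

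Several of our ingredients are familiar. Splitting a tape into two stacks is folklore, and storing stacks as lists with shared tails is standard in Lisp. Writing a configuration as a state predicate applied to the storage contents, with no time argument, is the device used by Aanderaa and Börger for register machines (see Börger, Grädel and Gurevich [4]). Finite models made of strings, with operations that prefix a letter, occur in the proof of Trakhtenbrot's theorem by Kirst and Larchey-Wendling [12].¹

A model containing all strings up to the length of the tape would be exponentially too large for our purpose. In this note we keep only the strings that occur in one accepting run, and require only that each recorded non-accepting configuration have a recorded successor. This gives Jaeger's theorem at full strength, without appeal to any result about spectra or any lemma of [8].

¹ The descriptions of the constructions in [4] and [12] are from memory, and those of [3] and [10] follow their abstracts.

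## 2. Model representation systems

We work in the framework of [8]. Vocabularies are finite and relational, first-order logic includes equality, and boldface letters denote tuples. A number $n\geqslant 1$ is identified with the domain $\{0,\ldots,n-1\}$, and $\mathrm{Mod}_n(S)$ is the set of $S$-structures on that domain.

**Definition 1.** A *model representation system* **M** provides a set $M(S)$ of *model representations* for each vocabulary $S$, and a probability measure $P_n^\Phi$ on $\mathrm{Mod}_n(S)$ for each $\Phi\in M(S)$ and each $n$.

**Definition 2.** The system **M** *allows first-order conditioning* if the following hold for every vocabulary $S$.

- Some $\Phi\in M(S)$ makes $P_n^\Phi$ uniform for all $n$.
- Let $\Phi\in M(S)$, let $\mathsf{r}\notin S$, and let $\boldsymbol v$ be a tuple of distinct variables whose length is the arity of $\mathsf r$. Let $\alpha(\boldsymbol v)$ be one of
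$$v_i=v_j,\qquad \mathsf{s}_1(\boldsymbol v')\wedge \mathsf{s}_2(\boldsymbol v''),\qquad \neg \mathsf{s}(\boldsymbol v'),\qquad \exists w\,\mathsf{s}(\boldsymbol v',w),$$
with relation symbols from $S$ and free variables from $\boldsymbol v$. Then there is $\Phi^\alpha\in M(S\cup\{\mathsf r\})$ such that, for all $n$, the marginal of $P_n^{\Phi^\alpha}$ on $\mathrm{Mod}_n(S)$ is $P_n^\Phi$, and
$$P_n^{\Phi^\alpha}\big(\forall\boldsymbol v\,(\mathsf r(\boldsymbol v)\leftrightarrow\alpha(\boldsymbol v))\big)=1. \tag{2}$$

In [8] the last requirement is phrased conditionally: given an $S$-structure, $\mathsf r(\boldsymbol m)$ has probability 1 or 0 according to whether $\alpha(\boldsymbol m)$ holds in it. As there are only finitely many structures and tuples, this implies (2).

The routine part of the argument consists in naming subformulas. The idea is that of [8, Lemma 3], and we prove the case that we need.

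**Lemma 3.** *Let* **M** *allow first-order conditioning, and let $\psi$ be a first-order $S$-sentence. Then there are a model representation $\Phi$ in* **M** *and a unary symbol $\mathsf r$ of its vocabulary such that, for all $n\geqslant1$, $P_n^\Phi(\mathsf r(0))>0$ iff $\psi$ has a model of size $n$.*

**Proof.** Write $\psi$ with $\wedge,\neg,\exists$ only, and rename variables so that quantifiers at nesting depth $d=1,2,\ldots$ bind $v_d$. Start with a representation of the uniform distribution on $S$-structures, and treat the subformula occurrences of $\psi$ from the inside out. For an occurrence $\theta$ in the scope of exactly $d$ quantifiers, put $\boldsymbol v=(v_0,\ldots,v_d)$ and apply Definition 2 to a new symbol $\mathsf r_\theta$, with

$$\alpha(\boldsymbol v)=\begin{cases}
\theta & \text{if $\theta$ is an equality},\\
\theta\wedge\theta & \text{if $\theta$ is a relational atom},\\
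\mathsf r_\chi(\boldsymbol v)\wedge\mathsf r_{\chi'}(\boldsymbol v) & \text{if } \theta=\chi\wedge\chi',\\
\neg\mathsf r_\chi(\boldsymbol v) & \text{if } \theta=\neg\chi,\\
\exists v_{d+1}\,\mathsf r_\chi(\boldsymbol v,v_{d+1}) & \text{if } \theta=\exists v_{d+1}\,\chi.
\end{cases}$$

No step changes the joint distribution of the earlier symbols. Under the final representation $\Phi$, therefore, the $S$-reduct is uniform, and all the equivalences in (2) hold almost surely. When they hold, each $\mathsf r_\theta(\boldsymbol v)$ is equivalent to $\theta$, by induction on $\theta$. So $P_n^\Phi(\mathsf r_\psi(0))$ is the proportion of structures in $\mathrm{Mod}_n(S)$ that satisfy $\psi$. □

## 3. Complexity: Exact inference

For a model representation $\Phi$ and a ground atom $\mathsf r(\boldsymbol m)$, put

$$\mathrm{NONZERO}\big(\Phi,\mathsf r(\boldsymbol m)\big):=\big\{n \mid P_n^\Phi(\mathsf r(\boldsymbol m))>0\big\},$$

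where an atom with a constant outside the domain has probability 0. For $A\subseteq\mathbb N$ let $A^{\mathrm{un}}=\{1^n\mid n\in A\}$. The classes ETIME and NETIME consist of the subsets of $\{0,1\}^*$ decidable in deterministic and nondeterministic time $2^{O(\ell)}$, respectively, on inputs of length $\ell$.

**Theorem 4** (Jaeger [8, Theorem 4]). *Suppose that* NETIME ≠ ETIME*, and that the model representation system* **M** *allows first-order conditioning. Then* $\mathrm{NONZERO}(\Phi,\mathsf r(\boldsymbol m))^{\mathrm{un}}\notin\mathrm P$ *for some model representation $\Phi$ in* **M** *and some ground atom $\mathsf r(\boldsymbol m)$ in its vocabulary.*

To prepare the proof, let $T$ be a nondeterministic Turing machine with one two-way infinite tape, all of whose runs on input $1^n$ have at most $p(n)$ steps, for a polynomial $p$. Let $\Gamma$ be its tape alphabet, $\sqcup$ the blank, $q_0$ the initial state and $q_+$ the accepting state. An instruction $(q,a,q',b,D)$ permits $T$, when it scans $a$ in state $q$, to enter state $q'$, write $b$, and move in direction $D\in\{L,R\}$.

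We write a configuration as $(q,a,x,y)$. Here $q$ is the state, $a$ is the scanned letter, and the *half-tapes* $x,y\in\Gamma^\omega$ are the infinite words to the left and right of the head, both read away from it. The initial configuration on $1^n$ is $(q_0,\,1,\,\sqcup^\omega,\,1^{n-1}\sqcup^\omega)$. The instruction $(q,a,q',b,D)$ leads from $(q,a,x,y)$ to $(q',a',x',y')$ exactly when

$$\begin{aligned} x'=bx \ \text{ and }\ y=a'y' &\qquad (D=R),\\ y'=by \ \text{ and }\ x=a'x' &\qquad (D=L).\end{aligned} \tag{3}$$

Thus the only thing we need to say about half-tapes is that one arises from another by prefixing a letter.

Fix $k$ such that $n+2p(n)\leqslant n^k$ for all $n\geqslant2$. We call $k$-tuples of domain elements *nodes*, and write $\bar u$ for the node $(u,\ldots,u)$. Our vocabulary has a binary symbol $<$ and $2k$-ary symbols $\mathsf e_a$ and $\mathsf c_{q,a}$, for all letters $a$ and states $q$.

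We read $\mathsf e_a(\boldsymbol x,\boldsymbol y)$ as an edge from $\boldsymbol x$ to $\boldsymbol y$ with label $a$, whose intended meaning is $x=ay$. The atom $\mathsf c_{q,a}(\boldsymbol x,\boldsymbol y)$ records the configuration $(q,a,x,y)$. The conditions (3) become the formulas

$$\begin{aligned}\mu^R_{b,a'}&:=\mathsf e_b(\boldsymbol x',\boldsymbol x)\wedge \mathsf e_{a'}(\boldsymbol y,\boldsymbol y'),\\ \mu^L_{b,a'}&:=\mathsf e_b(\boldsymbol y',\boldsymbol y)\wedge \mathsf e_{a'}(\boldsymbol x,\boldsymbol x').\end{aligned}$$

Let $\psi_T$ be the conjunction of the following finitely many first-order conditions, with all free variables universally quantified.

**(Edges)** Every node has at most one outgoing edge. That is, for all letters $a$ and all $b\neq a$,
$$\mathsf e_a(\boldsymbol x,\boldsymbol y)\wedge\mathsf e_a(\boldsymbol x,\boldsymbol z)\to\boldsymbol y=\boldsymbol z,\qquad \neg\big(\mathsf e_a(\boldsymbol x,\boldsymbol y)\wedge\mathsf e_b(\boldsymbol x,\boldsymbol z)\big).$$

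**(Start)** The relation $<$ is a strict linear order of the domain. If $v$ is the immediate successor of $u$, then $\mathsf e_1(\bar v,\bar u)$. If $u$ is least and $v$ is greatest, then $\mathsf e_\sqcup(\bar u,\bar u)$ and $\mathsf c_{q_0,1}(\bar u,\bar v)$.

**(Step)** For every state $q\neq q_+$ and every letter $a$,
$$\mathsf c_{q,a}(\boldsymbol x,\boldsymbol y)\ \to\ \exists\boldsymbol x'\,\exists\boldsymbol y'\ \bigvee\big(\mathsf c_{q',a'}(\boldsymbol x',\boldsymbol y')\wedge\mu^D_{b,a'}\big).$$
The disjunction ranges over all instructions $(q,a,q',b,D)$ for this $q$ and $a$, and all letters $a'$. If there is no such instruction, the axiom is $\neg\mathsf c_{q,a}(\boldsymbol x,\boldsymbol y)$.

For example, with $n=3$ and the usual order, (Start) provides the edges

$$\bar2\xrightarrow{\ 1\ }\bar1\xrightarrow{\ 1\ }\bar0\xrightarrow{\ \sqcup\ }\bar0$$

and the record $\mathsf c_{q_0,1}(\bar0,\bar2)$. A first step that writes a new letter $b$, enters $q'$ and moves right is represented by one further node $\boldsymbol z$, an edge $\boldsymbol z\xrightarrow{b}\bar0$, and the record $\mathsf c_{q',1}(\boldsymbol z,\bar1)$. Nothing is copied.

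**Lemma 5.** *For $T$ as above and $n\geqslant2$, the sentence $\psi_T$ has a model of size $n$ iff $T$ accepts $1^n$.*

**Proof.** Suppose that $T$ accepts $1^n$, and fix a run that ends in state $q_+$. Let $W$ consist of the $n$ words $1^i\sqcup^\omega$ $(0\leqslant i<n)$ and all half-tapes of the run. The two initial half-tapes are among the former, so $|W|\leqslant n+2p(n)\leqslant n^k$. Choose an injection $h$ from $W$ into the nodes with $h(1^i\sqcup^\omega)=(i,\ldots,i)$ for $0\leqslant i<n$. Interpret $<$ as the usual order, and put

$$\begin{aligned}\mathsf e_a&:=\{(h(ay),h(y))\mid y\in W,\ ay\in W\},\\ \mathsf c_{q,a}&:=\{(h(x),h(y))\mid (q,a,x,y)\text{ occurs in the run}\}.\end{aligned}$$

(Edges) holds because $h$ is injective and a word determines its first letter and its remainder. (Start) holds by the choice of $h$. For (Step), a configuration of the run with state other than $q_+$ is not the last one, and by (3) the next configuration supplies the witnesses.

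Conversely, take any model of $\psi_T$ of size $n$. By (Edges), a unique maximal walk starts at each node $\boldsymbol x$. Let $\lambda(\boldsymbol x)$ be the finite or infinite word formed by its labels. Then

$$\mathsf e_a(\boldsymbol x,\boldsymbol y)\quad\text{implies}\quad\lambda(\boldsymbol x)=a\,\lambda(\boldsymbol y). \tag{4}$$

Call a configuration of $T$ *recorded* if it equals $(q,a,\lambda(\boldsymbol x),\lambda(\boldsymbol y))$ for some nodes satisfying $\mathsf c_{q,a}(\boldsymbol x,\boldsymbol y)$. For the least element $u$ and the greatest element $v$, (Start) and (4) give $\lambda(\bar u)=\sqcup^\omega$ and $\lambda(\bar v)=1^{n-1}\sqcup^\omega$. So the initial configuration on $1^n$ is recorded.

Now consider a configuration recorded by $\mathsf c_{q,a}(\boldsymbol x,\boldsymbol y)$, with $q\neq q_+$. By (Step) there are an instruction $(q,a,q',b,D)$, a letter $a'$ and nodes $\boldsymbol x',\boldsymbol y'$ that satisfy $\mathsf c_{q',a'}(\boldsymbol x',\boldsymbol y')\wedge\mu^D_{b,a'}$. By (4), the words $\lambda(\boldsymbol x),\lambda(\boldsymbol y),\lambda(\boldsymbol x'),\lambda(\boldsymbol y')$ satisfy (3). In particular, the last two are infinite because the first two are. Hence $(q',a',\lambda(\boldsymbol x'),\lambda(\boldsymbol y'))$ is a recorded successor of the given configuration.

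Starting on $1^n$, we can therefore extend a run of $T$ through recorded configurations for as long as the state is not $q_+$. No run has more than $p(n)$ steps, so this run reaches $q_+$. □

**Proof of Theorem 4.** We first pass to unary inputs, as in Book [2]. Take $B\in\mathrm{NETIME}\setminus\mathrm{ETIME}$, and let $A$ be the set of numbers with binary expansion $1w$ for some $w\in B$. If $n$ has expansion $1w$, then $2^{|w|}\leqslant n<2^{|w|+1}$. Thus time $2^{O(|w|)}$ is time polynomial in $n$, and within such time $w$ and $1^n$ can be computed from each other. It follows that $A^{\mathrm{un}}\in\mathrm{NP}\setminus\mathrm P$.

Like every language in NP, $A^{\mathrm{un}}$ is accepted by a nondeterministic one-tape machine $T$ with a polynomial bound on the length of all runs. Apply Lemma 3 to $\psi_T$. By Lemma 5, the resulting $\Phi$ and $\mathsf r$ satisfy

$$P_n^\Phi(\mathsf r(0))>0\iff n\in A\qquad(n\geqslant2).$$

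So $\mathrm{NONZERO}(\Phi,\mathsf r(0))^{\mathrm{un}}$ differs from $A^{\mathrm{un}}$ in at most finitely many words, and is not in P. □

## 4. Other encodings

The argument in [8] is brief because the simulation of machines is contained in a citation. Lemma 5 should therefore be compared with a proof of the cited direction of the Jones–Selman theorem.

The grid proof, as presented by Kopczyński and Tan [13, Proposition 3.1 and Theorem 3.2], numbers times and cells by tuples and defines their lexicographic successor. It requires a unique head position on each tape at each time. It then constrains neighboring cells in consecutive rows, which must account for the move of the head, the persistence of all other cells, and the borders of the grid. That presentation also defines the binary expansion of $n$ inside the structure. We claim no credit for avoiding this last step, since unary inputs remove it from the grid proof as well.

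The remaining savings come from the encoding itself.

- Nodes are only names for words, so they need no order or successor. The order on the domain serves solely to spell the input.
- The head position is implicit in the pair of half-tapes, so it needs no uniqueness axiom.
- Consecutive configurations share the nodes for the unchanged parts of the tape, so no axiom has to preserve unscanned cells.
- One loop represents an infinite blank half-tape, so there are no borders.
- The machine always halts, so the sentence needs no clock and no assertion that an accepting configuration exists.

The compressed grid of Dawar and Kopczyński [6, Theorem 4.1] still links successive versions of each tape cell. It uses twelve groups of axioms, besides those for the input, and an amortized analysis to bound the size of the model. Our size bound is the count $|W|\leqslant n+2p(n)$. The constructions in [6] and [13] do achieve more, namely bounded degree and a small number of variables, respectively. Theorem 4 requires neither.

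## 5. Conclusion

We have reproved that, under NETIME ≠ ETIME, every system allowing first-order conditioning has a fixed model and query for which positivity is not decidable in time polynomial in the domain size. The simplification comes from asking less of a model of the sentence. It need not be a faithful diagram of one computation, and may contain duplicate nodes and irrelevant records. It only has to guarantee that an accepting run exists. For this reason the encoding, as it stands, does not count accepting runs and does not replace the proofs of the counting results in [1,14].
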